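\documentclass[11pt,a4paper]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{question}[theorem]{Question}
\numberwithin{equation}{section}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\begin{document}

\title{The multi-agent rendezvous problem on surfaces of constant curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hegarty, Martinsson and Zhelezov showed that suitably many random agents in a
disc of radius $n$, moving at unit speed and communicating within unit
distance, can merge in time $O(n)$. They asked what happens on a surface
without boundary. We place between $C_0 n^2\log n$ and $\exp(n^{0.04})$ random
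agents on a closed surface of constant curvature, magnified by a factor
$n \to \infty$. The agents are identical, know the surface, and have clocks and
unlimited memory but no compass. They get $c \geq 1$ rounds of communication per
time unit. On the sphere they can asymptotically almost surely merge in time
$(\pi+o(1))n$, which even a central controller could not beat. Our main result
is that the controller can be matched on no other such surface: every algorithm
with a fixed positive probability of success is late by $\Omega(c^{-5})n$. For a
fixed success probability in $(0,1)$ and unrestricted messages, the least
possible delay is $\Theta(c^{-5})n$ on a rectangular flat torus,
$\Theta(c^{-5/3})n$ on any other flat torus and $\Theta(c^{-1})n$ on the
projective plane.
\end{abstract}

\maketitle

\setcounter{section}{-1}

\section{Notation}

The following conventions are in force throughout.
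\par (i) $M$ is a closed, connected surface of constant curvature $1$, $0$ or
$-1$. Thus it is a sphere, a projective plane, a flat torus, a flat Klein bottle
or a hyperbolic surface. We write $nM$ for $M$ with all lengths multiplied by
$n$.
\par (ii) $R := \min_{z \in M} \max_{x \in M} d(x,z)$ is the \emph{radius} of
$M$. A \emph{far point} of $z$ is a point at maximal distance from $z$.
\par (iii) $B(x,r)$ is the closed disc of radius $r$ about $x$, and
$t_+ := \max\{t,0\}$.
\par (iv) $X$ is the universal cover of $M$. When $X$ is the Euclidean or
hyperbolic plane, $\log_x$ is the inverse of the exponential map at $x$. The
three-dimensional space of unit tangent vectors of $M$, with its standard metric,
is denoted by $T^1M$.
\par (v) The symbols $O$, $\Omega$, $\Theta$ have their usual meanings. Implied
constants may depend on $M$ and, in bounds for the delay $\Delta$ defined below,
on the success probability $p$. They never depend on $n$ or $c$.
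\par (vi) ``Asymptotically almost surely (a.a.s.)'' means with probability
tending to one as $n \to \infty$, all other parameters being fixed.

\section{Introduction}

Imagine a crowd scattered over a featureless planet, in thick fog, and anxious to
meet. If a controller in orbit names a meeting place, the job takes as long as
the walk from the antipode of that place. Without a controller the crowd must
reach an agreement by word of mouth, and it seems obvious that this will cost
extra time. On a round planet, however, it costs almost none. A leader can send
everybody \emph{away} from itself, and then those who are last to hear the order
are also those with least far to go. In this paper we show that the round planet
is an exception, and we measure what is lost on other ones.

\medskip

In the classical multi-agent rendezvous problem, see \cite{AOSY}, robots in the
plane can observe their neighbors but cannot talk to them. Hegarty, Martinsson and
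Zhelezov \cite{HMZ} allowed some simple local communication and considered $f(n)$
random agents in a disc of radius $n$. They proved that if
$Cn^2\log n < f(n) = o(n^3)$, then the agents can a.a.s. merge in time $O(n)$. A
later version \cite{HMZ2} grants the agents unlimited memory. The algorithm elects
a leader from among the agents near the boundary of the disc, and then everyone
walks to the leader. This led the authors to propose the study of surfaces without
boundary, and in particular to ask whether linear time is possible on a sphere
\cite[Question 3.5]{HMZ}.

For synchronised agents with enough memory, the order of magnitude can nowadays
be read off from general results. A network with $N$ nodes and diameter $D$ can
elect a leader in $O(D+\log N)$ rounds using messages of bounded size
\cite{CMRZ}, or even just beeps \cite{DBB}, and the identifiers required can be
drawn at random. This gives time $O(n)$ on $nM$, for which we claim no novelty.
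What remains is to find out how far such a bound can be improved. A central
controller needs time $(R+o(1))n$. Can the agents match it?

The answer will depend on how quickly information travels, which in \cite{HMZ} is
a fixed constant. We give the agents $c \geq 1$ rounds of communication per time
unit. If the best algorithm with success probability $p \in (0,1)$ needs time
about $(R+\Delta)n$, as $n \to \infty$, we call $\Delta$ the \emph{delay}. By
standing still until all information has been shared, the agents achieve
$\Delta = O(1/c)$. A comparable result in Euclidean space, and the closest earlier
work on this question that we know of, is due to Notarstefano and Bullo
\cite{NB}. Their distributed laws approach the centralised optimum as the speed of
the agents tends to zero.

Our results are as follows. They concern identical agents with clocks and
unlimited memory, who know $M$, $n$ and $f(n)$ and may send arbitrary messages,
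but have no compass. We assume that
$C_0n^2\log n \leq f(n) \leq \exp(n^{0.04})$.

\medskip
\begin{center}
\begin{tabular}{ll}
\hline
Surface & Delay $\Delta$ \\
\hline
sphere & $0$, for every $c \geq 1$ \\
rectangular flat torus & $\Theta(c^{-5})$ \\
any other flat torus & $\Theta(c^{-5/3})$ \\
projective plane & $\Theta(c^{-1})$ \\
flat Klein bottle or hyperbolic surface & between $\Omega(c^{-5})$ and $O(c^{-1})$ \\
\hline
\end{tabular}
\end{center}
\medskip

Thus, among closed surfaces of constant curvature, only the sphere lets the agents
match the controller, however fast their signals are. The first four rows settle
all the homogeneous surfaces. On the sphere the agents need to interact only
through the color signals and tracking of \cite{HMZ}. So, for agents who have
clocks and memory and know $n$, the question from that paper has a positive answer
with the optimal constant $\pi$.

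Here is an informal explanation of the exponent $5$. Shrink $nM$ back to $M$. Up
to a time $s$ of order $1/c$, the agents cannot tell how the torus is oriented.
Yet, if they are to be late by at most $\delta$, those who start at a far point
of the eventual meeting place must have been walking in the right directions all
along, up to an angle $\sqrt{\delta/s}$. They can only guess. Each guess clears a
hole of radius $s$, so there is room for about $s^{-2}$ guesses, and one of them
is likely to be right when $s^{-2}\sqrt{\delta/s} \approx 1$, that is,
$\delta \approx s^5$. The main task is to show that no algorithm can pack in more
guesses than this.

That local algorithms cannot distinguish isomorphic neighborhoods is an old
principle \cite{An, L}. That the shape of a space can obstruct agreement is also
familiar. Markdahl \cite{Ma} shows this for certain gradient flows, and
Recio-Mitter \cite{RM} studies the unavoidable discontinuities in a choice of
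shortest paths, which are in the spirit of our Claim \ref{clm:exist}. We have not
found earlier lower bounds on the delay of arbitrary rendezvous algorithms on a
closed surface.

Section \ref{sect:main} contains the precise assumptions, our three theorems and
their proofs. The main one is the lower bound, Theorem \ref{thm:lower}. Section
\ref{sect:discuss} discusses what is left open.

\section{Rendezvous on a closed surface with local communication}
\label{sect:main}

Two geometric lemmas will be needed. In both, $X$ is the Euclidean or hyperbolic
plane, so that $d(y,z) \geq |\log_x y - \log_x z|$ for all $x,y,z \in X$; see
\cite[Chapter II.1]{BH}.

\begin{lemma}\label{lem:hull}
If $x$ lies in the convex hull of $z_1,z_2,z_3 \in X$, then there are weights
$\lambda_i \geq 0$, with sum one, such that $\sum \lambda_i \log_x z_i = 0$. For
any such weights and any $y \in X$,
\begin{equation}\label{eq:hull}
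\sum \lambda_i\, d(y,z_i)^2 \;\geq\; d(x,y)^2 + \sum \lambda_i\, d(x,z_i)^2 .
\end{equation}
\end{lemma}

\begin{proof}
The vectors $\log_x z_i$ do not lie in an open half-plane, which gives the
weights. Now expand $\sum \lambda_i |\log_x y - \log_x z_i|^2$.
\end{proof}

\begin{lemma}\label{lem:angle}
Let $0 < 4\varepsilon \leq s \leq R/4$. Suppose $y,a,z \in X$ satisfy
$d(y,a) \leq s$, $d(a,z) \leq R-s+\varepsilon$ and $d(y,z) \geq R-\varepsilon$.
Then the angle $\phi$ at $y$ between $a$ and $z$ is at most
$2\pi\sqrt{\varepsilon/s}$.
\end{lemma}

\begin{proof}
Put $b = d(y,a)$ and $b' = d(y,z)$. Then $b \geq s-2\varepsilon \geq s/2$,
$b' \geq R/2$ and $b'-b \geq R-s-\varepsilon > 0$. Since
$(R-s+\varepsilon)^2 \geq (b'-b)^2 + 2bb'(1-\cos\phi)$, we obtain
$1-\cos\phi \leq 8\varepsilon/s$. Finally, $1-\cos\phi \geq 2\phi^2/\pi^2$.
\end{proof}

We now specify what the agents can do.

\medskip\noindent
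\emph{Assumption 1:} There are $f(n)$ agents, placed independently and uniformly
at random on $nM$, where $C_0 n^2\log n \leq f(n) \leq \exp(n^{0.04})$. Call the
initial configuration \emph{dense} if every disc of radius $1/10$ contains an
agent. By a union bound over $O(n^2)$ discs of radius $1/20$, we can and do choose
$C_0 = C_0(M)$ so that it is a.a.s. dense. In a dense configuration, agents at
distance $r$ are joined by a chain of at most $2r+1$ steps of length at most one.

\medskip\noindent
\emph{Assumption 2:} Agents move at speed at most one. Two agents are
\emph{neighbors} while they are within distance one. The agents have
\emph{merged} when they are all at the same point.

\medskip\noindent
\emph{Assumption 3:} All agents start the same program at time zero. It may depend
on $M$, $n$, $f(n)$ and $c$, and may use unlimited memory and private randomness.
Each agent carries an orthonormal frame by parallel transport, and observes and
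moves relative to that frame. The initial frames are independent and uniformly
random.

\medskip\noindent
\emph{Assumption 4:} Time is divided into rounds of length $1/c$, where $c \geq 1$.
At the start of a round each agent sees the positions and frames of its neighbors,
exchanges arbitrary messages with them, and makes an arbitrary (measurable)
computation to decide how to move during the round.

\begin{defi}
Fix $p \in (0,1)$. The \emph{delay} $\Delta = \Delta_p(M,c)$ is the infimum of
those $\delta$ for which some algorithm, for all large $n$, merges the agents by
time $(R+\delta)n$ with probability at least $p$.
\end{defi}

The function $f$ is suppressed, since our bounds do not depend on it. In a dense
configuration, wherever the agents meet, one of them has to walk at least
$Rn-1/10$. Hence $\Delta \geq 0$.

The algorithm for the sphere needs much less communication than Assumption 4
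provides. It uses only the following abilities from \cite[Assumptions 4, 6, 8,
11]{HMZ}. In time $O(1)$ an agent can switch one of boundedly many \emph{colors}
on or off, test whether some neighbor shows a given color, and locate such a
neighbor. Having located a stationary neighbor, it can walk to it and follow it
thereafter. All of this is easily simulated under Assumption 4, for any
$c \geq 1$.

\begin{theorem}\label{thm:sphere}
Let $M$ be the unit sphere. Under Assumptions 1--3, agents who have clocks and
interact only through colors and following can a.a.s. merge in time
$\pi n + O(n^{0.95})$. The algorithm uses the value of $n$, but not that of
$f(n)$. In particular, $\Delta = 0$ for every $c \geq 1$.
\end{theorem}

\begin{proof}
We may assume that the initial configuration is dense. Set
$L = \lceil n^{0.9} \rceil$, $K = \lceil n^{0.3} \rceil$ and $W = n^{0.4}$. Divide
time into \emph{slots} of a constant length, long enough for a few of the above
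operations and a walk of length one. A set of agents sends a \emph{wave of range
$m$} by showing a color in one slot, after which each agent shows it in the slot
after first seeing it, until $m$ slots have passed. The wave reaches exactly the
agents within $m$ steps of the set in the graph of neighbors.

\medskip\noindent
{\sc Step 1:} \emph{Choose well separated candidates.} We use a standard knockout,
compare \cite[Remark 2.3]{HMZ}. At first every agent is a candidate. The following
is repeated $J = \lceil n^{0.05} \rceil$ times. Each candidate tosses a coin, those
with heads send a wave of range $3L$, and those with tails resign if the wave
reaches them. Some candidate always survives. Two agents within $3L$ steps of each
other can both survive only if all their tosses agree. As $f(n)^2 2^{-J} \to 0$,
a.a.s. there is no such pair. This step takes time $O(n^{0.95})$.

\medskip\noindent
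{\sc Step 2:} \emph{Recruit teams.} The candidates send a wave of range $L$. Each
agent reached records the slot and locates a \emph{parent} from which the wave
came. Then, in the reverse of the order in which they were reached, these agents
walk to their parents and follow them. After time $O(L)$ every candidate has a
\emph{team} standing at its own location. The teams are disjoint, and each contains
all agents who began within distance $L/3$ of its candidate. So each has
$\Omega(n^{1.8})$ members and there are $O(n^{0.2})$ teams.

Each candidate now draws a uniformly random \emph{rank} in $\{1,\dots,K\}$, and
tells its team by showing a color in the corresponding one of the next $K$ slots.
The highest rank drawn, $j^*$ say, is shared by two candidates with probability
$O(n^{0.2}/K) = o(1)$. We assume that it belongs to a single candidate, located at
$x$. Team members will be called \emph{heralds}. All other agents have rank zero.

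\medskip\noindent
{\sc Step 3:} \emph{Walk away from the candidates.} Restart the clocks and number
the slots cyclically by $1,\dots,K$. Let $b_j(t)$ be the amount of time up to $t$
that lies outside slots numbered $j$. Each herald chooses a uniformly random great
circle direction and a uniformly random \emph{lag} $w \in [0,W]$. If its rank is
$j$, it walks in that direction so as to have covered the distance
$\min\{(b_j(t)-w)_+, \pi n\}$ at time $t$. During slots numbered $j$ it is thus at
rest, and it then shows red.

In each slot numbered $j$, every agent of rank less than $j$ tests for red, without
interrupting its motion. If the test is positive, it stops and looks for a red
neighbor. On finding one it walks to it, takes rank $j$, and from then on follows
it as a \emph{passenger}. Passengers do not show red. Agents that are neither
heralds nor passengers stay put.

The heralds from $x$, and their passengers, never see red in a slot numbered above
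$j^*$, so they are never diverted. Write $b = b_{j^*}$. They are all at the
antipode of $x$ once $b(t) = \pi n + W$, which happens at a time
$\pi n + O(n^{0.7})$. It remains to show that every other agent has become one of
their passengers by then.

Divide the set of pairs (direction, lag) into $O(n^{1.4})$ equal boxes with sides
at most $1/(4n)$ and $1/4$. Since there are $\Omega(n^{1.8})$ heralds from $x$,
a.a.s. every box is chosen by one of them. Then, at any time $t$, every point whose
distance $h$ from $x$ satisfies $0 \leq b(t)-h \leq W$ lies within $1/2$ of such a
herald.

Suppose some agent never gets rank $j^*$, and let $h(t) \in [0,\pi n]$ be its
distance from $x$. The function $b(t)-h(t)$ is $2$-Lipschitz, is at most $0$ at the
start and is at least $W$ at the end. So it lies in $[0,W]$ throughout some
interval of length $W/2$. As $K = o(W)$, this interval contains a whole slot
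numbered $j^*$. Throughout that slot the agent has a stationary herald from $x$
within distance $1/2$, so it does get rank $j^*$, a contradiction.
\end{proof}

We come to the main result.

\begin{theorem}\label{thm:lower}
Fix $p \in (0,1)$. Under Assumptions 1--4 the following hold for all $c \geq 1$.
\par (i) If $M$ is flat or hyperbolic, then $\Delta = \Omega(c^{-5})$.
\par (ii) If $M$ is a flat torus which is not rectangular, then
$\Delta = \Omega(c^{-5/3})$.
\par (iii) If $M$ is the projective plane, then $\Delta = \Omega(c^{-1})$.
\\
In particular, $\Delta > 0$ whenever $M$ is not the sphere.
\end{theorem}

From now on we divide all lengths and times by $n$. The agents then live on $M$,
have range $1/n$ and still move at speed at most one, and a round lasts $1/(cn)$.

Fix an algorithm. Put $s = s_0/c$, where $s_0 > 0$ is sufficiently small in terms
of $M$ and $p$. The implied constants in the proof will not depend on $s_0$. Let
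$A \subset M$ be the set of positions of the agents at time $s-1/n$. We write
$\Prob^*$ for probabilities when the same program is run by a Poisson number of
agents with mean $f(n)$.

\begin{lemma}\label{lem:local}
Suppose that $r+2cs$ is less than the injectivity radius of $M$.
\par (i) Under $\Prob^*$, the law of $A \cap B(x,r)$, as seen in an orthonormal
frame at $x$, is the same for all $x$ and all frames.
\par (ii) If each event $F_j$ is determined by $A \cap B(x_j,r)$, and the discs
$B(x_j,r+2cs)$ are disjoint and cover at most half the area of $M$, then
$\Prob(\bigcap_j F_j) \leq 4 \prod_j \Prob^*(F_j)$.
\end{lemma}

\begin{proof}
At most $csn$ rounds have begun by time $s-1/n$. In each, information travels at
most $1/n$ by observation or message and at most $1/(cn)$ on foot. Hence
$A \cap B(x,r)$ is determined by the initial positions, frames and random choices
of the agents in $B(x,r+2cs)$, by a rule which commutes with isometries of such
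discs. This gives (i), and shows that the $F_j$ are independent under $\Prob^*$.

Suppose the discs cover a fraction $\alpha \leq 1/2$ of $M$, and write $f = f(n)$.
Given that they contain $k$ agents, the initial data in them have the same law
under $\Prob$ and $\Prob^*$. The ratio of the two probabilities of containing $k$
agents is
\[
\frac{\Prob(\mathrm{Po}((1-\alpha)f) = f-k)}{\Prob(\mathrm{Po}(f) = f)}
\;\leq\; \frac{(f/2)^{-1/2}}{e^{-1}f^{-1/2}} \;<\; 4,
\]
by Stirling's formula. This gives (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $0 < \delta \leq s/10$ and let $n \geq 4/\delta$. Let $E$ be the event that the
initial configuration is dense and the agents merge, at a point $Z$, by time
$R+\delta/2$. If we can show that $\Prob(E) \leq p/2$, for every algorithm, then
$\Delta \geq \delta/2$.

Fix a set $\mathcal{N}$ of $O(\delta^{-2})$ points such that every point of $M$ is
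within $\delta/4$ of one of them. On $E$, the speed limit implies that
\begin{equation}\label{eq:basic}
\text{every point of $M$ is within $s$ of $A$,} \qquad \text{and} \qquad
A \subset B(z, R+\delta-s),
\end{equation}
where the inclusion holds both for $z = Z$ and for some $z \in \mathcal{N}$.

\medskip\noindent
{\sc Part (i).} Assume that $\delta \leq s^5$ and put $\rho = \sqrt{\delta/s}$, so
that $\sqrt{\delta} \leq \rho \leq s^2$. Lift the trajectories of all agents to
$X$, and let $\tilde{A}$ be the lift of $A$. Let $\beta \in (0,1/8)$ be a constant
depending only on $M$, to be chosen in Claim \ref{clm:exist}.

We need a description of a ``guess'' which refers only to a small piece of
$\tilde{A}$, and not to the way in which $X$ covers $M$.

\begin{defi}
A \emph{fork} consists of points $o, y, z_1, z_2, z_3 \in X$ and
$a_1,a_2,a_3 \in \tilde{A}$, repetitions being allowed, such that
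\par (F1) the $z_i$ are at a common distance $r \in [R,R+\delta]$ from $o$, and
$\sum \lambda_i \log_o z_i = 0$ for some weights $\lambda_i \geq 0$ with sum one
and $\lambda_1 \geq 1/3$;
\par (F2) $d(y,a_i) \leq s$ for each $i$;
\par (F3) for each $i$, every $a \in \tilde{A} \cap B(a_i,\beta s)$ satisfies
$d(a,z_i) \leq R+\delta-s$.
\\
The \emph{pointer} of the fork is the unit vector at $o$ directed toward $z_1$. We
let $H \subset T^1M$ be the set of projections of all pointers.
\end{defi}

Suppose that a point $y'$ is within $R+\delta$ of all three points $z_i$ of a fork.
Then \eqref{eq:hull}, applied at $o$, shows that both $d(o,y')^2$ and
$\lambda_1((R+\delta)^2 - d(y',z_1)^2)$ are at most $(R+\delta)^2-R^2$. Hence
\begin{equation}\label{eq:near}
d(o,y') = O(\sqrt{\delta}) \qquad \text{and} \qquad d(y',z_1) \geq R-5\delta .
\end{equation}
By (F2) and (F3), this applies to $y' = y$. Consequently the forks with a given $o$
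are determined by $\tilde{A} \cap B(o,2s)$, by a rule which commutes with all
isometries of $X$.

\begin{claim}\label{clm:exist}
On $E$, there is a fork in which $z_1,z_2,z_3$ are lifts of $Z$.
\end{claim}

\emph{Proof of Claim.} Triangulate $X$ by geodesic triangles of diameter at most
$1/(2n)$. To each vertex assign a lifted agent that starts within $1/(10n)$ of it,
and map the vertex to the lift of $Z$ at which that agent arrives. Extend this to a
continuous map $\Phi: X \to X$ which sends each triangle into the convex hull of the
images of its vertices. For instance, extend affinely, using the Klein model in the
hyperbolic case. Since $\Phi$ moves points by a bounded distance, the image of a
large circle about any point winds once around that point. So $\Phi$ is onto.

Let $x \in X$ be a lift of a far point of $Z$, so that all lifts of $Z$ are at
distance at least $R$ from $x$. Take a triangle whose image contains $x$, and let
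$y$ be one of its vertices. Its three agents start within $1/n$ of $y$, are at
points $a_i$ at time $s-1/n$, and arrive at lifts $z_i$ of $Z$. Thus
\[
d(y,a_i) \leq s, \qquad d(a_i,z_i) \leq R+\delta-s,
\]
and $x$ is in the convex hull of the $z_i$. By \eqref{eq:hull} at $x$, we have
$d(x,y) = O(\sqrt{\delta})$, and no disc of radius less than $R$ contains all the
$z_i$. So their smallest enclosing disc has radius $r \in [R,R+\delta]$. Its center
$o$ lies in the convex hull of those $z_i$ which are on its boundary. Replace any
other pair $(a_i,z_i)$ by a copy of a pair with $z_i$ on the boundary, and renumber
so that $\lambda_1$ is the largest weight. Then (F1) and (F2) hold.

For (F3), let $a \in \tilde{A} \cap B(a_i,\beta s)$. By \eqref{eq:basic}, there is
a lift $z$ of $Z$ with $d(a,z) \leq R+\delta-s$, and it suffices to show that
$z = z_i$. If $s_0$ is small, then $\delta$ and $d(x,y)$ are at most $\beta s$. So
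each of $z$ and $z_i$ is at distance at least $R-\beta s$ from $y$ and at most
$R-s+2\beta s$ from $a_i$. By Lemma \ref{lem:angle}, the angle at $y$ between $z$
and $z_i$ is at most $4\pi\sqrt{2\beta}$. Their distances from $y$ both lie in
$[R-\beta s, R+2\beta s]$. Hence $d(z,z_i) = O(\sqrt{\beta})$, with an implied
constant independent of $\beta$. We choose $\beta$ so that this is less than the
minimal distance between distinct lifts of a point. \hfill $\diamond$

\medskip
The next claim says that there is room for only $O(s^{-2})$ guesses.

\begin{claim}\label{clm:few}
For every finite set $A$, the set $H$ can be covered by $O(s^{-2})$ balls of radius
$O(\rho)$.
\end{claim}

\emph{Proof of Claim.} Partition $M$ into $O(s^{-2})$ cells of diameter at most
$\beta s$, in such a way that any disc of radius $3s$ meets $O(1)$ cells. Classify
forks by the triple of cells onto which $a_1,a_2,a_3$ project. By (F2) there are
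$O(s^{-2})$ classes.

Consider two forks in one class, the second written with primes. After applying a
deck transformation we have $d(a_i,a_i') \leq \beta s$ for all $i$. Property (F3) of
the first fork gives $d(a_i',z_i) \leq R+\delta-s$, and so
$d(y',z_i) \leq R+\delta$ for all $i$. We may therefore apply \eqref{eq:near} to the
point $y'$ and each of the two forks. It shows that $o$ and $o'$ are both within
$O(\sqrt{\delta})$ of $y'$, and that $z_1$ and $z_1'$ are both at distance at least
$R-5\delta$ from $y'$. By Lemma \ref{lem:angle} with $\varepsilon = 5\delta$, the
directions from $y'$ to $z_1$ and to $z_1'$ are both within $O(\rho)$ of the
direction from $y'$ to $a_1'$. Hence the two pointers are within $O(\rho)$ of each
other. \hfill $\diamond$

\medskip
On the other hand, correct guesses lie close to a two-dimensional subset of $T^1M$.

\begin{claim}\label{clm:target}
There is a deterministic set $\Xi \subset T^1M$ of size $O(\rho^{-2})$ with the
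following property. If the $z_i$ in a fork are lifts of a single point, then its
pointer projects to within $O(\rho)$ of $\Xi$.
\end{claim}

\emph{Proof of Claim.} We may assume that $o$ lies in a fixed compact fundamental
domain. By (F1), the $z_i$ are not all equal. So there is a deck transformation
$\gamma \neq 1$ with $d(z_1,\gamma o) = d(z_1,o) = r$. As
$\ell(o) := d(o,\gamma o) \leq 2R+2$, only $O(1)$ choices of $\gamma$ occur. Fix
one.

The pointer makes an angle $\arccos\big(g(\ell(o)/2)/g(r)\big)$ with the direction
from $o$ to $\gamma o$, where $g(t) = t$ in the flat case and $g(t) = \tanh t$ in
the hyperbolic case. Since $\arccos$ is H\"older continuous with exponent $1/2$,
this angle is within $O(\sqrt{\delta})$ of
\[
\alpha(o) := \arccos \min\big\{1,\; g(\ell(o)/2)/g(R)\big\}.
\]
Now $\gamma$ is a translation or a glide reflection along some axis, and $\ell(o)$
is a nondecreasing function of the distance from $o$ to that axis. Thus $\alpha$ is
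a continuous, monotone and bounded function of this distance. We can therefore
slice the fundamental domain, along curves equidistant from the axis, into
$O(1/\rho)$ strips of width at most $\rho$ on each of which $\alpha$ varies by at
most $\rho$. Cut each strip into $O(1/\rho)$ pieces of diameter $O(\rho)$. The
direction from $o$ to $\gamma o$ is a smooth function of $o$. So over each piece
the pointer is within $O(\rho)$ of one of two fixed vectors, and we put these in
$\Xi$. \hfill $\diamond$

\medskip
Let $C\rho$ be the bound in Claim \ref{clm:target}, and for $\xi \in T^1M$ let
$F_\xi$ be the event that $H$ comes within $C\rho$ of $\xi$. It is determined by the
part of $A$ within $3s$ of the base point of $\xi$. By Lemma \ref{lem:local}(i),
$q := \Prob^*(F_\xi)$ does not depend on $\xi$. By Claim \ref{clm:few}, the set of
$\xi$ for which $F_\xi$ occurs always has volume $O(s^{-2}\rho^3)$. Fubini's theorem
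gives $q = O(s^{-2}\rho^3)$. By Claims \ref{clm:exist} and \ref{clm:target}, $E$
implies $F_\xi$ for some $\xi \in \Xi$. Hence, by Lemma \ref{lem:local}(ii),
\[
\Prob(E) \leq 4q\,|\Xi| = O(\rho/s^2) = O\big(\sqrt{\delta/s^5}\big).
\]
This is at most $p/2$ when $\delta$ is a small enough constant multiple of $s^5$,
which proves (i).

\medskip\noindent
{\sc Part (ii).} We first recall the geometry of a flat torus
$M = \mathbb{R}^2/\Lambda$, including the rectangular case for later use. The
lattice has a basis with
$0 \leq 2\ip{b_1}{b_2} \leq |b_1|^2 \leq |b_2|^2$, and $M$ is \emph{rectangular} if
$\ip{b_1}{b_2} = 0$. Let $v$ be the circumcenter of the triangle $0,b_1,b_2$. Then
$R = |v|$.

If $M$ is rectangular, then $z$ has the single far point $z+v$. The lifts of $z$
nearest to it are $z+v+Ru_i$, for four unit vectors $u_i$. Otherwise the triangle is
acute, and the translates of it and of its negative form the Delaunay triangulation
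of $\Lambda$. Then $z$ has exactly two far points $z \pm v$, and the lifts of $z$
nearest to them are $z \pm (v+Ru_i)$, for three unit vectors $u_i$. In both cases
the origin is interior to the convex hull of the $u_i$. So there is a constant
$\kappa \in (0,1)$ such that, for all $w \in \mathbb{R}^2$ and $y,z \in M$,
\begin{equation}\label{eq:kappa}
\max_i \ip{w}{u_i} \geq \kappa|w|, \qquad
d(y,z) \leq R - \kappa \cdot \mathrm{dist}(y, \{\text{far points of } z\}).
\end{equation}
The second inequality follows from the first near a far point, after decreasing
$\kappa$, and from compactness elsewhere.

Now let $M$ be non-rectangular and assume that $\delta \leq s^{5/3}$, so that
$\delta/s$ is small. Write $u_i^\theta$ for $u_i$ rotated through the angle
$\theta$. Let $F(x,\theta)$ be the event that every point of $B(x,s)$ is within $s$
of $A$, and that
\begin{equation}\label{eq:hole}
\max_i \ip{a-x}{u_i^\theta} \geq s-\delta \qquad \text{for all }
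a \in A \cap B(x,3s).
\end{equation}
Suppose \eqref{eq:basic} holds for $z$, and let $x = z+v$. Each
$a \in A \cap B(x,3s)$ is within $R+\delta-s$ of a lift of $z$. As $s$ is small,
this lift is one of the points $x+Ru_i$, and projecting onto $u_i$ gives
\eqref{eq:hole} with $\theta = 0$. The same argument applies at $z-v$. So $E$
implies that both $F(z+v,0)$ and $F(z-v,\pi)$ occur for some $z \in \mathcal{N}$.

\begin{claim}\label{clm:rigid}
There is a constant $\beta' > 0$ such that, if $F(x,\theta)$ and
$F(x',\theta+\phi)$ both occur, with $|x-x'| \leq \beta' s$ and
$|\phi| \leq \beta'$, then $|x-x'| = O(\delta)$ and $|\phi| = O(\sqrt{\delta/s})$.
\end{claim}

\emph{Proof of Claim.} We may take $\theta = 0$. Fix $i$. The other two vectors
$u_j$ are linearly independent, so there is a vector $e$ with $\ip{e}{u_j} = -2$ for
both of them. Some $a \in A$ lies within $s$ of $x+\delta e$. For $j \neq i$ we have
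$\ip{a-x}{u_j} \leq s-2\delta$, so \eqref{eq:hole} forces
$\ip{a-x}{u_i} \geq s-\delta$. As $|a-x| \leq s+O(\delta)$, it follows that
\[
a-x = (s+O(\delta))\,u_i + O(\sqrt{s\delta})\,u_i^{\perp}.
\]
If $\beta'$ and $\delta/s$ are small, then $\ip{a-x'}{u_j^\phi} < s-\delta$ for
$j \neq i$, because $\ip{u_i}{u_j} < 1$. So \eqref{eq:hole} for $(x',\phi)$ gives
$\ip{a-x'}{u_i^\phi} \geq s-\delta$. On the other hand,
\[
\ip{a-x}{u_i^\phi} \leq s\cos\phi + O(\delta) + O(\sqrt{s\delta}\,|\phi|)
\leq s - s\phi^2/4 + O(\delta).
\]
Subtracting, we get $\ip{x'-x}{u_i^\phi} + s\phi^2/4 \leq O(\delta)$ for every $i$.
By \eqref{eq:kappa}, $\kappa|x'-x| + s\phi^2/4 = O(\delta)$. \hfill $\diamond$

\medskip
Partition the space of pairs $(x,\theta)$ into $O(s^{-2})$ cells within which the
claim applies. We see that the set of pairs for which $F(x,\theta)$ occurs always
has volume $O(s^{-2}\delta^2\sqrt{\delta/s})$. As in Part (i), it follows that
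$\Prob^*(F(x,\theta)) = O((\delta/s)^{5/2})$. The two far points of $z$ are a fixed
positive distance apart, so Lemma \ref{lem:local}(ii) applies and yields
\[
\Prob(E) = O\big(\delta^{-2}(\delta/s)^5\big) = O(\delta^3/s^5).
\]
Taking $\delta$ to be a small constant multiple of $s^{5/3}$ proves (ii).

\medskip\noindent
{\sc Part (iii).} Represent points of the projective plane by unit vectors in
$\mathbb{R}^3$, up to sign. Here $R = \pi/2$. Take $\delta = s/10$ and
$s_0 \leq 1/200$. The inclusion in \eqref{eq:basic} implies that
$|\ip{a}{z}| \geq \sin(0.9s) \geq 0.8s$ for all $a \in A$. For $x \perp z$, let
$F(x,z)$ be the event that every point of $B(x,0.15)$ is within $s$ of $A$, and
that $|\ip{a}{z}| \geq 0.8s$ for all $a \in A \cap B(x,0.2)$.

We claim that $F(x,z)$ and $F(x,z')$ cannot both occur if the angle $\theta$ between
$z$ and $z'$ lies in $[10s, 1/10]$. Let $e$ be the unit vector along $z-z'$. Define
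$t \in (0,\pi/2)$ by $\sin t \,\sin(\theta/2) = s/2$, so that $t < 0.15$, and put
$m = x\cos t + e\sin t$. Then $\ip{m}{z} = s/2$ and $\ip{m}{z'} = -s/2$. If both
events occur, there is $a \in A \cap B(x,0.2)$ with $|a-m| \leq s$. Since
$\ip{a}{z} \geq -s/2$, we must have $\ip{a}{z} \geq 0.8s$, and similarly
$\ip{a}{z'} \leq -0.8s$. This contradicts
\[
\ip{a}{z-z'} \leq \ip{m}{z-z'} + s\theta \leq 1.1s .
\]

Hence, for fixed $x$, the set of $z \perp x$ for which $F(x,z)$ occurs has length
$O(s)$. By Lemma \ref{lem:local}(i), $\Prob^*(F(x,z)) = O(s)$. For each
$z \in \mathcal{N}$ choose three points $x_j \perp z$ at mutual distance $\pi/3$.
The event $E$ implies that, for some $z \in \mathcal{N}$, all three events
$F(x_j,z)$ occur. By Lemma \ref{lem:local}(ii),
$\Prob(E) = O(\delta^{-2}s^3) = O(s)$. This is at most $p/2$ if $s_0$ is small
enough, which proves (iii).
\end{proof}

\begin{rem}
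The proof used the model only through the speed limit and Lemma \ref{lem:local}.
It therefore applies equally to identical agents without a compass who act in
continuous time, as in \cite{HMZ}, provided that all information, including what is
gained by tracking, travels at speed at most $c$.
\end{rem}

Our last theorem shows that none of the three exponents can be improved.

\begin{theorem}\label{thm:upper}
Fix $p \in (0,1)$. Under Assumptions 1--4 the following hold for all $c \geq 1$.
\par (i) For every $M$, we have $\Delta = O(c^{-1})$.
\par (ii) If $M$ is a rectangular flat torus, then $\Delta = O(c^{-5})$.
\par (iii) If $M$ is any flat torus, then $\Delta = O(c^{-5/3})$.
\end{theorem}

\begin{proof}
Assume that the initial configuration is dense. Each agent draws a random real
label and, in every round, tells its neighbors everything it knows. Since neighbors
see each other's frames, initial positions can be passed along a chain of agents.
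What is learnt in this way is the initial configuration as lifted to $X$.

There is a constant $D = D(M)$ such that an agent who knows the lifted configuration
within distance $D$ of itself knows the whole configuration on $M$. Indeed, the
other copies of its own label and frame reveal generators of the group of deck
transformations. Once all agents have this knowledge, they can \emph{finish}: they
compute a smallest disc containing their current positions, breaking ties in the
frame of the agent with the largest label, and walk to its center. If nobody moves
beforehand, the knowledge is acquired in $O(n)$ rounds, that is, in time $O(1/c)$.
This proves (i).

For (ii) and (iii) we may now assume that $c$ is large in terms of $M$ and $p$, and
in (iii) that $M$ is not rectangular. We use $v$, $u_i$ and $\kappa$ from
\eqref{eq:kappa}, and now put
\[
s = C_1/c, \qquad s_1 = C_2 s/c,
\]
where $C_1, C_2$ depend only on $M$ and are chosen below. The agents will spend the
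time $s$ needed to learn the configuration on making about $s^{-2}$ guesses.

\medskip\noindent
{\sc Step 1:} \emph{The plan.} Each agent independently becomes a \emph{seed} with
probability $\mu/(s^2f(n))$, where $\mu > 0$ is a small constant. As $n \to \infty$,
the seeds converge in total variation to a Poisson process with $\mu/s^2$ points on
average. A seed is \emph{isolated} if there is no other within distance $10s/\kappa$.

A seed starting at $x$ guesses the $u_i$ by pretending that its own frame is the
standard basis. Its guesses $u_i^x$ are thus the images of the $u_i$ under a
uniformly random orthogonal map. Its $i$th \emph{sector} is the set of $y$ for which
$\ip{y-x}{u_j^x}$ is largest when $j=i$. Each sector is convex, with angle at least
$\pi/2$. The \emph{opening of size $t$} at $x$ takes an agent who started at a point
$y$ of the $i$th sector to
\begin{equation}\label{eq:open}
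y + \big(t - \tfrac{\kappa}{2}|y-x|\big)_+\, u_i^x .
\end{equation}
It affects only the \emph{zone} $B(x,2t/\kappa)$. The radii of the zone which
separate the sectors are its \emph{cuts}. Along any segment that meets no cut, the
map \eqref{eq:open} is $3/2$-Lipschitz.

The agents first wait for time $1/n$, which we do not count. Then the opening at
each seed grows at unit rate until it has size $s_1$. If the seed is isolated it
continues to size $s$, and otherwise it stops. At time $s$ the agents finish.

The expected number of pairs of seeds within $10s_1/\kappa$ of each other is
$O(\mu^2 s_1^2/s^4) = O(\mu^2)$. We fix $\mu$ so that this is less than $(1-p)/3$,
and assume that there is no such pair. Then the zones are at all times disjoint,
even if their radii are doubled, so the plan is well defined and respects the speed
limit.

\medskip\noindent
{\sc Step 2:} \emph{The agents learn enough to follow the plan.} We argue by
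induction on time. Suppose the plan is followed up to some moment, at which all
zones have radius at most $r$. Call two agents \emph{linked} if the segment between
their starting points has length at most $1/(2n)$ and meets no cut. Linked agents
have been neighbors throughout.

Any two starting points at distance $l$ in the plane are joined by a curve of
length $O(l+r)$ as follows. Enlarge each zone by a factor $3/2$. If an endpoint lies
in an enlarged zone, leave that zone parallel to the bisector of the endpoint's
sector. Join the two resulting points by a segment, and replace its chords through
enlarged zones by the shorter circular arcs. Except for its first and last $1/(5n)$,
this curve stays further than $1/(10n)$ from all cuts. Mark points along it at
spacing at most $1/(5n)$, omitting those two end portions, and choose an agent within
$1/(10n)$ of each mark. This gives a chain of linked agents. Hence information
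passes between the two endpoints in time
\begin{equation}\label{eq:route}
C_3(l+r)/c + O(1/n),
\end{equation}
where $C_3$ is an absolute constant. There are three things to check.

First, an agent at $y$ with $|y-x| \leq 2s_1/\kappa$ must hear from the seed $x$ by
time $\kappa|y-x|/2$. The seed's message enters each of its sectors during the
initial wait. It can then travel inside the convex sector of $y$, along a chain of
$O(n|y-x|+1)$ linked agents. For large $c$ it arrives in time.

Secondly, an agent within $2s/\kappa$ of $x$ must know by time $s_1$ about $x$ and
whether it is isolated. It suffices to hear from all agents within $12s/\kappa$. Up
to that time we have $r = 2s_1/\kappa \leq s/\kappa$, so by \eqref{eq:route} we may
take $C_2 = 14C_3/\kappa$.

Thirdly, every agent must know the lifted configuration within distance $D$ by time
$s$. Here $r = 2s/\kappa \leq 1$, so we may take $C_1 = C_3(D+2)$.

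\medskip\noindent
{\sc Step 3:} \emph{Some guess is right.} Let $\delta = C_4s^5$ in case (ii) and
$\delta = C_4 s^{5/3}$ in case (iii), and put $\rho = \sqrt{\delta/s}$. A seed $x$ is
\emph{good} for the far point $z \pm v$ if it is isolated, lies within $\delta$ of
that point, and satisfies $|u_i^x \mp u_i| \leq \rho$ for all $i$. The last condition
has probability $\Omega(\rho)$. We want a point $z$ with a good seed for each of its
far points.

Choose $\Omega(s^{-2})$ sites $\sigma$ such that the discs $B(\sigma,12s/\kappa)$,
and in case (iii) also the discs $B(\sigma-2v,12s/\kappa)$, are all disjoint. A site
\emph{succeeds} if its first disc contains exactly one seed $x$, with
$x \in B(\sigma,s)$ and $|u_i^x-u_i| \leq \rho$ for all $i$. In case (iii) we also
require that its second disc contains exactly one seed $x'$, with
$x' \in B(x-2v,\delta)$ and $|u_i^{x'}+u_i| \leq \rho$ for all $i$. If a site
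succeeds, then $z = x-v$ is as wanted.

In the Poisson limit the sites succeed independently, with probability
$\Omega(\rho)$ in case (ii) and $\Omega(\rho^2\delta^2/s^2)$ in case (iii), the
constants now depending on $\mu$. The expected numbers of successes are
\[
\Omega\big(\sqrt{\delta/s^5}\big) = \Omega(C_4^{1/2})
\qquad \text{and} \qquad \Omega(\delta^3/s^5) = \Omega(C_4^3)
\]
respectively. We fix $C_4$ so that the probability of no success is less than
$(1-p)/3$.

\medskip\noindent
{\sc Step 4:} \emph{A right guess saves the time spent.} Given such a $z$, we show
that at time $s$ all agents are within $R-s+2\delta$ of it.

Consider an agent who started at $x+w$, in the zone and the $i$th sector of a good
seed $x$. Write $u = u_i^x$, let $u^* = \pm u_i$ be the vector which it
approximates, and put $m = s-\kappa|w|/2 \in [0,s]$. The agent is now at $x+w+mu$.
By \eqref{eq:kappa}, $\ip{w}{u^*} \geq (\kappa-\rho)|w|$. For large $c$, the
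quantities $s$, $\rho$ and $|w| \leq 2s/\kappa$ are all small, and so
\begin{align*}
|w+mu-Ru^*|^2 &= (R-m)^2 + mR|u-u^*|^2 + 2\ip{w}{mu-Ru^*} + |w|^2 \\
&\leq (R-m)^2 + R\delta - R\kappa|w| \\
&\leq (R-m-\kappa|w|/2)^2 + R\delta \;=\; (R-s)^2+R\delta
\;\leq\; (R-s+\delta)^2 .
\end{align*}
As $x+Ru^*$ is within $\delta$ of a lift of $z$, this agent is as close as claimed.

Any other agent who has not moved is at least $2s/\kappa-\delta$ from the far points
of $z$. By \eqref{eq:kappa}, it is within $R-2s+\delta$ of $z$. Any other agent who
has moved belongs to the zone of another seed, and so started at least
$8s/\kappa-\delta$ from the far points. Having moved by at most $s$, it is within
$R-7s+\delta$ of $z$.

Finishing therefore takes time at most $R-s+2\delta$. With probability more than
$p$, for large $n$, the total time is at most $R+2\delta+O(1/n)$. Thus
$\Delta \leq 2\delta$.
\end{proof}

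\begin{rem}
If the agents on a rectangular torus had a compass aligned with the lattice, every
seed would guess exactly right. The same proof would then give $\Delta = 0$ for all
large $c$. So the delay of order $c^{-5}$ is entirely due to the lack of a compass.
\end{rem}

\section{Comments and Questions}\label{sect:discuss}

An algorithm in which the agents stand still until they hear from a leader, and
then walk to it, as in \cite{HMZ}, has delay $\Omega(1/c)$ on every surface. The
agents furthest from the leader are the last to start. Our results show that on the
projective plane nothing can beat this by more than a constant factor, whereas on
spheres and tori it pays to move before any agreement has been reached.

We have not found the order of the delay on the surfaces which are not homogeneous.
There the agents have less freedom in their choice of meeting place, so fewer
guesses are useful. For instance, on some flat Klein bottles the nearly optimal
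meeting places form strips of width about $\sqrt{\delta}$, and each has two far
points. Counting as in Theorem \ref{thm:lower}(ii) suggests the exponent $10/7$, but
we have not proved this.

\begin{question}
\emph{What is the order of $\Delta$ on a given flat Klein bottle or hyperbolic
surface? Which exponents between $1$ and $5$ occur?}
\end{question}

The lower bounds hold for every fixed success probability, and hence for algorithms
which succeed a.a.s. The matching algorithms for tori are less satisfactory, since
they use long messages and their constants grow as $p \to 1$.

\begin{question}
\emph{Do parts (ii) and (iii) of Theorem \ref{thm:upper} remain true if the
algorithm must succeed a.a.s., or if it may use only color signals?}
\end{question}

The algorithm of \cite{HMZ} was designed to do without clocks and with bounded
memory, and ours for the sphere is not. Its knowledge of $n$ is a lesser matter,
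since an agent on a sphere in $\mathbb{R}^3$ can compute the radius from the exact
positions of three neighbors.

\begin{question}
\emph{Can agents with bounded memory and no clocks a.a.s. merge on the sphere of
radius $n$ in time $(\pi+o(1))n$?}
\end{question}

Finally, what makes the sphere special is that the far point of a meeting place is
unique, and that every direction out of it begins a shortest path to that place.
In higher dimensions this suggests the following question, in which $f(n)$ is again
large enough for the configuration to be dense.

\begin{question}
\emph{Among closed manifolds of constant curvature and dimension at least three, are
the spheres the only ones with zero delay? What is the order of the delay on the
cubical torus $\mathbb{R}^k/\mathbb{Z}^k$?}
\end{question}

\end{document}
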